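# Network Autoregression for Self-Censored Matrix-Valued Time Series: Identification and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the matrix network autoregression when the chance of recording an entry is an unknown function of that entry's own value. The function may vary over rows and columns, no entry is always recorded, and the innovations follow no parametric law. We show that the dynamics alone undo this selection: the parameters are identified whenever every entry affects some entry of the next period. We then determine the minimax squared errors over networks of bounded degree, up to logarithmic factors. With $m$ rows and columns, $T\ge6$ periods, observation rate $p$, intercept rank $r$ and propagation strength $\rho$, they are $r/(\rho^2mTp^2)$ for the mean matrix and $1/(\rho^2mTp^3)$ for the network effects. Each is the usual rate for ignorable missingness divided by $\rho^2p$. Both are attained in polynomial time. No completeness condition is needed, and the missing mechanism itself need not be identified.

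**KEY WORDS:** Matrix completion; Minimax rate; Missing not at random; Network autoregression; Self-censoring; Short panel.

## 1 Introduction

Ratings, survey responses and trade flows are often recorded as a sequence of matrices whose rows and columns lie on known networks. Most entries are usually missing. Zhu, Wang, Li and Ma (2023) introduced a network autoregression for such data and applied it to Yelp ratings. Their observation probabilities depend on covariates only. A customer's decision to post a rating, however, depends on the rating. They pose the case of response-dependent missingness as an open problem.

Three lines of work bear on this problem. First, autoregressions have been studied under sampling that is independent of the process (Dalle and De Castro, 2021; Ruwanpathirana, Tyagi and Wang, 2026) and under known censoring sets (Plevrakis, 2021).

Second, static matrix completion allows the observation probabilities to depend on the noiseless signal (Bhattacharya and Chatterjee, 2022; Chen, Niu, Xu and Zhu, 2026). Dependence on the realized response has been treated under parametric response models (Jin, Ma and Jiang, 2022; Li, Wang, Wong and Chan, 2024).

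Third, shadow variables identify nonignorable mechanisms under a completeness condition (D'Haultfœuille, 2010). The closest result is that of Li, Miao, Shpitser and Tchetgen Tchetgen (2023), who let every coordinate censor itself. They assume completeness and use complete cases, and they avoid an ill-posed integral equation through parametric working models. A sparsely observed matrix series has no complete cases.

In this article we solve the problem for networks of bounded degree, with neither completeness nor a parametric model. We first show that three periods identify any vector autoregression under arbitrary positive self-censoring, provided that no column of its transition matrix vanishes. This proviso cannot be dropped. We then construct estimators and prove matching lower bounds, with the following squared errors per coordinate.

| | Usual rate, ignorable missingness | Minimax rate, self-censoring |
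|---|---|---|
| Mean matrix | $r/(mTp)$ | $r/(\rho^2mTp^2)$ |
| Network effects | $1/(mTp^2)$ | $1/(\rho^2mTp^3)$ |

The exponents count how many nearby entries must be observed together. Under ignorable missingness, single entries reveal means and pairs reveal dynamics. Under self-censoring, one more entry is needed in each case, and one more is enough.

Several ingredients have precedents. Mohan, Thoemmes and Pearl (2018) recover the mean of a self-masked variable through a linearly related variable. Li, Miao and Tchetgen Tchetgen (2023) show that, given a fully observed shadow variable, a representer equation can replace completeness. We use the fact that an autoregression supplies such representers itself, although all its variables are censored and its coefficients are unknown. We also borrow operator norm balancing from Wang, Wong, Mao and Chan (2021), and differencing with lagged instruments from Anderson and Hsiao (1981).

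Section 2 gives the model, Section 3 the estimators and Section 4 their theoretical properties. Section 5 concludes. All proofs are in the Appendix.

## 2 Model and Notations

Let $Y_t\in\mathbb R^{N_1\times N_2}$ and $m=N_1+N_2$. Let $W_1$ be the row-normalized adjacency matrix of the row network and $W_2$ the column-normalized adjacency matrix of the column network. Both have zero diagonals. The model of Zhu et al. (2023) is
$$Y_t=\Lambda W_1Y_{t-1}+Y_{t-1}W_2\Gamma+\Xi+\mathcal E_t,\tag{2.1}$$
where $\Lambda=\mathrm{diag}(\lambda)$ and $\Gamma=\mathrm{diag}(\gamma)$. The intercept is $\Xi=X\beta+B$, with covariates $X$ and $X^\top B=0$. Write $\theta=(\lambda,\gamma)\in\mathbb R^m$ and $L_\theta Y=\Lambda W_1Y+YW_2\Gamma$, and abbreviate the true operator to $L$. The mean matrix, which is the target of completion, is $\mu=(I-L)^{-1}\Xi$.

We call $a=(i,j)$ a *cell* and $x=(a,t)$ a *site*. We regard $L=(L_{ba})$ as a matrix indexed by cells, and write $Y_x$ and $\varepsilon_x$ for entries of $Y_t$ and $\mathcal E_t$. The data are $(R_x,R_xY_x)$ for $1\le t\le T$. Given the whole process $Y$, the indicators $R_x$ are independent and
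$$P(R_{a,t}=1\mid Y)=\pi_a(Y_{a,t}),\tag{2.2}$$
where the functions $\pi_a$ are unknown.

**General Notations.** Put $\ell=\log(mT)$ and $n=T-5$. Let $\mathbb E_n$ be the average over $t=2,\dots,T-4$. Inside this average, sites have the form $x_l=(a_l,t+h_l)$ with fixed offsets $h_l\in\{-1,\dots,4\}$. The result is a function of the cells $(a_1,\dots,a_k)$, which we call an *array*. The symbol $\mathbb E_n^\circ$ means that entries at which two of the sites coincide are set to zero. The constants $C$ and those hidden in $\lesssim$ depend only on the constant $K$ of Section 4.1.

**Notation of Norms.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the operator, Frobenius and entrywise maximum norms. The Schur multiplier norm is
$$\|H\|_S=\min\{\max_i\|u_i\|\max_j\|v_j\|:H_{ij}=u_i^\top v_j\}.$$
For the entrywise product it satisfies $\|H\circ F\|\le\|H\|_S\|F\|$ and $\|H\circ H'\|_S\le\|H\|_S\|H'\|_S$. Also $\|H\|_{\max}\le\|H\|_S\le\mathrm{rank}(H)^{1/2}\|H\|_{\max}$ (Linial et al., 2007).

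An array is viewed as a matrix with rows $(i_1,\dots,i_k)$ and columns $(j_1,\dots,j_k)$. Keep only the row tuples and column tuples whose members are pairwise within distance $D$ in their network, ignoring edge directions. We write $\|F\|_{[D]}$ for the operator norm of this submatrix. For bounded degrees it has $O(m)$ rows and columns.

## 3 Model Estimation

### 3.1 Two-Step Estimation Procedure

Let $p\le1$ bound the observation probabilities, and let $\Omega^*(y)$ be the matrix with entries $p/\pi_a(y)$. For a candidate $\Omega$, define
$$U_x(\Omega)=R_x\Omega_a(Y_x)/p-1,\qquad \psi_x^{d,u}=R_xY_x^d\,1\{Y_x\ge u\}/p .$$
Both are observable. Given $Y$, the variables $U_x^*=U_x(\Omega^*)$ are independent and centered. Hence $U^*_x$ is uncorrelated with anything observed at other sites.

These restrictions need not determine $\Omega^*$. They do control the selection bias $E\{U_x(\Omega)Y_x\}$. Differencing (2.1) gives
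$$LY_t=(I+L)Y_{t+1}-Y_{t+2}-\mathcal E_{t+1}+\mathcal E_{t+2}.\tag{3.1}$$
If $L_{ba}\neq0$, entry $b$ of (3.1) expresses $Y_{a,t}$ through other sites and future innovations. Balancing handles the other sites, and future innovations are orthogonal to $U_{a,t}(\Omega)$ for every $\Omega$.

Let $u$ range over $-\infty$ and the multiples of $(mT)^{-4}$ in $[-mT,mT]$. Define
$$\mathcal W=\Big\{\Omega(y)=\sum_uH_u1\{y\ge u\}:\ \sum_u\|H_u\|_S\le3K\Big\}.$$

**Step 1 (Weights).** With maxima over all offsets, all thresholds and $d\in\{1,2\}$, put
$$\mathcal B_2(\Omega)=\max\big\|\mathbb E_n^\circ\, U_x(\Omega)\psi_z^{d,u}\big\|_{[6]},\qquad
\mathcal B_3(\Omega)=\max\big\|\mathbb E_n^\circ\, U_x(\Omega)\psi_z^{1,u}\psi_{z'}^{1,u'}\big\|_{[6]}.$$
Let $\widehat\Omega_2$ minimize $\mathcal B_2$ over $\mathcal W$, and let $\widehat\Omega_3$ minimize $\mathcal B_2+\mathcal B_3$ over $\mathcal W$.

**Step 2.1 (Network effects).** Put $Z_x=\{1+U_x(\widehat\Omega_3)\}Y_x$. For $z=(e,t+h)$ with $h\in\{-1,0\}$, let $Z^z$ equal $Z$, except that $Z_z^z=Y_z$. Let $\widehat\theta$ minimize
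$$Q(\theta')=\max_{u,h}\Big\|\mathbb E_n\,\psi_z^{1,u}\big[Z_{t+1}-Z_{t+2}-L_{\theta'}(Z_t^z-Z_{t+1})\big]_b\Big\|_{[3]}\tag{3.2}$$
over $[-1,1]^m$. The array is indexed by $(b,e)$. It is observable because $Y_z$ is multiplied by $R_z$.

**Step 2.2 (Mean and intercept).** Put $\widetilde\mu_a=\mathbb E_n\{1+U_{a,t}(\widehat\Omega_2)\}Y_{a,t}$. Obtain $\widehat\mu$ by truncating the singular value decomposition of $\widetilde\mu$ at rank $r\lceil K\ell\rceil$ and clipping the entries to $[-K^2,K^2]$. Put $\widehat\Xi=(I-L_{\widehat\theta})\widehat\mu$. Its projections on the column space of $X$ and on the orthogonal complement estimate $X\beta$ and $B$.

### 3.2 Optimization

Each objective is built from operator norms of affine functions by sums and maxima, and $\|\cdot\|_S$ has a semidefinite representation. The minimizations are therefore semidefinite programs of polynomial size. Thresholds that split the observed values in the same way can be merged, so five-star ratings need only five. The inputs are $p$, $K$ and a bound $r$ on the rank of $\Xi$.

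## 4 Theoretical Properties

### 4.1 Technical Conditions

Fix a constant $K\ge2$.

**Assumption 1 (Innovations).** The process $(Y_t)_{t\in\mathbb Z}$ is adapted to a filtration $(\mathcal F_t)$. Given $\mathcal F_{t-1}$, the entries of $\mathcal E_t$ are independent and centered, have variance at least $1/K$, and satisfy $E\{\exp(s\varepsilon_{a,t})\mid\mathcal F_{t-1}\}\le\exp(Ks^2)$ for all $s$.

**Assumption 2 (Network Structure).** All in-degrees and out-degrees are at most $K$, and the normalizing degrees are positive. Moreover $\min(N_1,N_2)\ge m/K$ and $\sup_h\|W_k^h\|\le K$ for $k=1,2$.

**Assumption 3 (Stability).** We have $\|\Lambda\|_{\max}+\|\Gamma\|_{\max}\le1-1/K$, $\|\Xi\|_{\max}\le K$ and $Y_t=\mu+\sum_{h\ge0}L^h\mathcal E_{t-h}$.

**Assumption 4 (Missing Mechanism).** We have $0<\pi_a\le p$ and $\|\Omega^*(0)\|_S\le K$. In the norm $\|\cdot\|_S$, the map $y\mapsto\Omega^*(y)$ has Lipschitz constant and total variation at most $K$.

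**Assumption 5 (Propagation).** Every cell $a$ satisfies $\max_b|L_{ba}|\ge\rho>0$.

Assumption 1 includes independent and identically distributed sub-Gaussian innovations. It also allows discrete responses, whose conditional laws change with the past. The bound on $W_k^h$ in Assumption 2 is automatic for undirected networks of bounded degree.

Assumption 4 includes the probabilities $p_i$ of Zhu et al. (2023) when they are of a common order. For bounded responses it includes $\pi_{ij}(y)=pf_i(y)g_j(y)$, for arbitrary uniformly Lipschitz $f_i,g_j\le1$ that are bounded away from zero. Thus every user and every location may have its own selection function. For bounded responses it also includes logistic selection whose intercept and slope matrices have bounded ranks and entries. Both $p$ and $\rho$ may tend to zero.

### 4.2 Identification

The first result needs none of Assumptions 1–4. Consider integrable random vectors $Y_1,Y_2,Y_3$ with
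$$E(Y_{t+1}\mid Y_1,\dots,Y_t)=LY_t+\Xi,\qquad t=1,2,$$
where $L$ is any matrix and $Y_1$ is not concentrated on a hyperplane. Let (2.2) hold with arbitrary positive measurable functions, which may also depend on $t$.

**Theorem 1 (Identification).**

*(a) If no column of $L$ is zero, every model of this form with the same observed law has the same $L$ and $\Xi$.*

*(b) Suppose that column $a$ of $L$ is zero and that the absolute row sums of $L$ are below one. Then there are stationary models with transition matrix $L$ that have the same observed law for every $T$ and different values of $\Xi_a$.*

The static model $L=0$ falls under (b). Identification therefore comes from the dynamics.

### 4.3 Estimation Properties

**Theorem 2 (Network Effects).** *Under Assumptions 1–5, for every $T\ge6$ and with no restriction on the rank of $\Xi$,*
$$\frac1mE\|\widehat\theta-\theta\|^2\lesssim\frac{\ell^4}{\rho^2mTp^3}.$$

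We have two comments. First, for fixed $\rho$ the estimator is consistent once $mTp^3\gg\ell^4$. Theorem 1 of Zhu et al. (2023), for ignorable missingness, requires $Tp^4\to\infty$, which is a stronger condition. In particular, six periods suffice here, even with $N_1N_2$ free intercepts.

Second, the exponent of $p$ does not depend on the degrees. A response never has to be observed together with all of its regressors.

**Theorem 3 (Matrix Completion).** *If in addition $\mathrm{rank}(\Xi)\le r$, where $r\ge1$, then*
$$\frac{E\|\widehat\mu-\mu\|_F^2}{N_1N_2}\lesssim\frac{r\ell^5}{\rho^2mTp^2},\qquad
\frac{E\|\widehat\Xi-\Xi\|_F^2}{N_1N_2}\lesssim\frac{r\ell^5}{\rho^2mTp^2}+\frac{\ell^4}{\rho^2mTp^3}.$$

The squared errors for $X\beta$ and $B$ add up to that for $\Xi$, so the second bound covers both. Up to logarithms, all these rates are parametric in $mT$, although the selection functions are nonparametric.

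### 4.4 Minimax Lower Bounds

Below, the supremum is over all models that satisfy Assumptions 1–5 on the given networks and have $\mathrm{rank}(\Xi)\le r$. The infimum is over all estimators.

**Theorem 4 (Optimality).** *Let $K$ exceed an absolute constant. There is $\rho_0>0$, depending only on $K$, such that the following hold for all $\rho\le\rho_0$, $p\in(0,1]$, $T\ge6$ and $1\le r\le\min(N_1,N_2)$, on networks satisfying Assumption 2.*

*(a) If $W_1$ has no zero column, then*
$$\inf\sup\frac{E\|\widehat\mu-\mu\|_F^2}{N_1N_2}\gtrsim\min\Big\{\frac r{\rho^2mTp^2},\frac1{r\ell}\Big\}.$$
*This holds even if $\theta$ is known and the innovations are independent standard normal variables.*

*(b) If the row network consists of disjoint reciprocal pairs, then*
$$\inf\sup\frac1mE\|\widehat\theta-\theta\|^2\gtrsim\min\Big\{\frac1{\rho^2mTp^3},\rho^2\Big\}.$$

*Each lower bound also holds for $E\|\widehat\Xi-\Xi\|_F^2/(N_1N_2)$.*

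Once $mT$ is large enough for the first term of each minimum to be the smaller, Theorems 2 and 3 are therefore optimal in $m$, $T$, $p$, $r$ and $\rho$ simultaneously, up to a factor $\ell^5$.

The proof of (a) makes different means agree, up to a negligible tail, on every single observed entry. The proof of (b) constructs two autoregressions with different coefficients under which every *pair* of sites has exactly the same observed law. Methods based on pairs, such as weighted least squares and Yule–Walker equations, cannot separate them unless their weights draw on triples.

## 5 Concluding Remarks

Response-dependent missingness can be corrected in the matrix network autoregression, and it multiplies the usual squared errors by $1/(\rho^2p)$. Three questions remain. First, Theorem 4(b) uses one network and innovations whose conditional law depends on the past. Narrower models, such as Gaussian ones, may allow a faster rate for $\theta$. Second, our constants depend on the maximal degree, so networks with hubs need further work. Third, we give risk bounds and no limiting distribution. Inference will have to allow for weights that do not converge.

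## Appendix: Technical Proofs

### A.1 Proof of Theorem 1

(a) Let primes denote a second model with the same observed law, and put $\omega_x=\pi_x(Y_x)/\pi_x'(Y_x)$. For each set $J$ of sites, the observed law determines the measure $\prod_{x\in J}\pi_x\,dP_J$, where $P_J$ is the law of $Y_J$. Hence $dP'_J=\prod_{x\in J}\omega_x\,dP_J$. Taking $J$ to be all sites, and then all sites except $x$, gives
$$E(\omega_x\mid Y_{x'},\,x'\ne x)=1.\tag{A.1}$$
The products below are integrable, since $E\omega_x|Y_x|=E'|Y_x|$ and $E\omega_x|Y_{x'}|=E|Y_{x'}|$.

Take $x=(a,2)$ and $b$ with $L_{ba}\ne0$. The autoregression gives
$$E\Big\{(\omega_x-1)\Big(Y_{b,3}-\sum_cL_{bc}Y_{c,2}-\Xi_b\Big)\,\Big|\,Y_1\Big\}=0.$$
By (A.1), every term other than the one with $c=a$ vanishes. Thus $E\{(\omega_x-1)Y_x\mid Y_1\}=0$, and
$$E'(Y_x\mid Y_1)=\frac{E(\omega_xY_x\mid Y_1)}{E(\omega_x\mid Y_1)}=E(Y_x\mid Y_1).$$
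This holds for every $a$. Hence $L'Y_1+\Xi'=LY_1+\Xi$ almost surely, which proves (a).

(b) Let $V_t$ be the stationary Markov chain of sign vectors whose coordinates are conditionally independent with mean $LV_{t-1}$. Let $\zeta_t$ be Bernoulli$(\nu)$ variables, independent of each other and of $V$, with $\nu\in[1/3,2/3]$. Obtain $Y_t$ by adding $3\zeta_t$ to coordinate $a$ of $V_t$. Since column $a$ is zero, this is an autoregression with matrix $L$ and $\Xi_a=3\nu$.

The value $Y_{a,t}$ determines $\zeta_t$. Observe it with probability $1/(4\nu)$ if $\zeta_t=1$ and $1/\{4(1-\nu)\}$ otherwise, and observe all other coordinates. The observed law is free of $\nu$. ∎

### A.2 Preliminary Lemmas

Write $A=\Lambda W_1$ and $G=W_2\Gamma$, so that $L^hY=\sum_l\binom hlA^lYG^{h-l}$. Entrywise domination gives $\|A^l\|\le K\|\Lambda\|_{\max}^l$, and likewise for $G$. Hence $\|L^h\|\le K^2(1-1/K)^h$ and $\|(I-L)^{-1}\|\lesssim1$. The absolute row sums of $L$ are at most $1-1/K$, so $\|\mu\|_{\max}\le K^2$.

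Iterating Assumption 1 in the moving average representation gives, for deterministic $v$,
$$E\exp\Big\{\sum_{a,t}v_{a,t}(Y_{a,t}-\mu_a)\Big\}\le\exp(C\|v\|^2).\tag{A.2}$$
In particular, $|Y_x|+|\varepsilon_x|\lesssim\sqrt\ell$ at all sites with $1\le t\le T$, with probability $1-O((mT)^{-2})$.

Realize $R_x=1\{\upsilon_x\le\pi_a(Y_x)\}$ with uniform variables $\upsilon_x$ that are independent of each other and of the filtration. Replace $\Omega^*(y)$ by its value at the largest finite grid point not exceeding $y$, or at $-mT$ if there is none. By Assumption 4 the new function lies in $\mathcal W$, and its entries lie in $[1,2K]$. The data change with probability at most
$$Km^2T(mT)^{-4}+P(\max_x|Y_x|>mT)\lesssim(mT)^{-2}.$$
All our normalized losses are bounded, so events of this probability do not affect the theorems. **We assume from now on that $\Omega^*=\sum_uH_u^*1\{y\ge u\}\in\mathcal W$.** Then, for $x=(a,t)$ and $\Omega\in\mathcal W$,
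$$Y_x=\sum_uH^*_u(a)\psi_x^{1,u}-U_x^*Y_x,\qquad U_x(\Omega)=\sum_uH_u(a)\psi_x^{0,u}-1.\tag{A.3}$$

Call an operator $O$ on cells *local of range $D'$* if it is a sum of boundedly many terms with entries $P_{ii'}P'_{jj'}$, where $P$ and $P'$ have bounded entries that vanish beyond distance $D'$. For $\theta'\in[-1,1]^m$, the operator $L_{\theta'}$ is local of range one. All arrays below have at most three arguments, and all distances are at most six.

**Lemma 1.** *Multiplying an array by $H(a_l)$ increases $\|\cdot\|_{[D]}$ by a factor of at most $\|H\|_S$. Permuting the arguments, adding a dummy argument, and multiplying by $1\{a_l=a_{l'}\}$ or its complement increase it by at most a constant factor. If $O$ is local of range $D'$, the arrays*
$$\sum_cO_{a_1c}F(c,a_2,\dots,a_k)\quad\text{and}\quad\sum_cO_{a_1c}F(a_1,\dots,a_k,c)$$
*have $\|\cdot\|_{[D]}\lesssim\|F\|_{[D+D']}$.*

*Proof.* The array $H(a_l)$ repeats rows and columns of $H$, which does not increase the Schur norm. The indicator $1\{i_l=i_{l'}\}1\{j_l=j_{l'}\}$ has Schur norm at most one. Each remaining operation is a sum of boundedly many maps $F\mapsto P_1FP_2^\top$. By the degree bound, every row and column of $P_1$ and $P_2$ has boundedly many nonzero entries, and these are bounded. Hence $\|P_1\|,\|P_2\|\lesssim1$. ∎

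**Lemma 2.** *Order the sites, and let $(\eta_x)$ be martingale differences whose conditional moment generating functions are at most $\exp(vs^2)$ for $|s|\le1/w$. Let $F=\mathbb E_n\,\eta_{x_1}g(x_1,\dots,x_k)$, where $g$ is predictable at step $x_1$. Fix $\bar g$, $n_*$ and a constant $A_0$.*

*Outside an event of probability $O((mT)^{-A_0})$, the following implication holds. If $|g|\le\bar g$, and each row and column of the submatrix defining $\|F\|_{[6]}$ involves at most $n_*$ nonzero values of $g$ over all $t$, then*
$$\|F\|_{[6]}\lesssim\bar g\,(\sqrt{vn_*\ell}+w\ell)/n.$$

*Proof.* We use Theorem 2.3 of Tropp (2011). For adapted symmetric matrices $X_x$ and predictable symmetric $V_x$ of order $n_0$ with $\log E\{\exp(sX_x)\mid\text{past}\}\preceq s^2V_x$, it gives
$$P\Big\{\lambda_{\max}\Big(\sum X_x\Big)\ge y,\ \lambda_{\max}\Big(\sum V_x\Big)\le\sigma^2\Big\}\le n_0\exp(-sy+s^2\sigma^2).$$

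Replace $g$ by $g1\{|g|\le\bar g\}$ and write $nF=\sum_x\eta_xF_x$. Each $F_x$ is predictable and has boundedly many nonzero entries, so $\|F_x\|\lesssim\bar g$. By the Cauchy–Schwarz inequality, $F_xF_x^\top$ and $F_x^\top F_x$ are dominated by constant multiples of their diagonals. Under the counting condition, their sums therefore have norm $O(\bar g^2n_*)$.

Let $\widetilde F_x$ be the symmetric dilation of $F_x$. By the spectral theorem, Tropp's hypothesis holds for $X_x=\eta_x\widetilde F_x$ and $V_x=v\widetilde F_x^2$ when $0<s\le1/(C\bar gw)$. Here $n_0\lesssim m$. Optimizing over $s$ completes the proof. ∎

Put $\delta_k=\ell^2\{m/(Tp^k)\}^{1/2}$ and $v_e=\mathbb E_n\mathrm{var}(\varepsilon_{e,t}\mid\mathcal F_{t-1})\ge1/K$.

**Lemma 3.** *Let $k\in\{2,3\}$ and $mTp^k\ge1$. With probability $1-O((mT)^{-2})$, all the following arrays have $\|\cdot\|_{[6]}\lesssim\delta_k$, simultaneously over offsets and thresholds. In (a) and (b), $1\le j\le k$ and the nonnegative integers $d_l$ sum to at most two.*

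*(a) $\mathbb E_n^\circ\,U^*_{x_1}Y_{x_1}^{d_1}\prod_{l=2}^j\psi_{x_l}^{d_l,u_l}$.*

*(b) $\mathbb E_n^\circ\,\varepsilon_{x_1}\prod_{l=2}^j\psi_{x_l}^{d_l,u_l}$, where $x_1$ is strictly later than the other sites.*

*(c) $\mathbb E_n\,U^*_{x_1}Y_{x_1}Y_{x_2}$.*

*(d) $\mathbb E_nY_{a,t}-\mu_a$.*

*(e) $\mathbb E_n(\varepsilon_{e,t}+\Xi_e)(Y_{c,t}-Y_{c,t+1})-(I-L)_{ce}v_e$.*

*Proof.* There are polynomially many arrays in $mT$. It suffices to treat each one with a large constant $A_0$.

In (a) and (b), a summand vanishes unless $\upsilon_{x_l}\le p$ for $l=2,\dots,j$. A given row or column contains $O(mn)$ such events, each of probability $p^{j-1}$. Their dependency graph has bounded degree, so they split into boundedly many independent families. Chernoff's bound allows $n_*=C(mnp^{j-1}+\ell)$. We may also take $\bar g=C\ell p^{1-j}$.

For (a), color the sites with boundedly many colors, so that distinct sites that can occur in one summand have different colors. Split the sum by the color of $x_1$. For each color, condition on $Y$ and on the indicators of all other colors. The remaining $U_x^*$ are independent and centered, with magnitude and variance $O(1/p)$. Lemma 2 with $v,w\lesssim1/p$ gives the bound
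$$C\ell^{3/2}\{m/(np^j)\}^{1/2}+C\ell^2/(np^j)\lesssim\delta_k.$$

For (b), reveal the innovations of each period one at a time, and then the uniform variables of that period. Lemma 2 applies with $v,w\lesssim1$ and gives the same bound. For (c), condition on $Y$ and take $\bar g\lesssim\ell$, $n_*\lesssim mn$ and $v,w\lesssim1/p$.

Next let $F$ be the array in (d) or the array $\Xi_e\mathbb E_n(Y_{c,t}-Y_{c,t+1})$. For unit vectors $f$ and $f'$, the form $f^\top Ff'$ is linear in $Y-\mu$, with a coefficient vector of norm $O(n^{-1/2})$. By (A.2) and a union bound over $1/4$-nets of the two spheres, $\|F\|_{[6]}\lesssim\{(m+\ell)/n\}^{1/2}\lesssim\delta_k$.

For the rest of (e), write $Y_t-Y_{t+1}=(I-L)\mathcal E_t-\mathcal E_{t+1}+V_{t-1}$, where $V_{t-1}=(I-L)(LY_{t-1}+\Xi)-\Xi$. By Lemma 1, it suffices to bound the averages of
$$\varepsilon_{e,t}V_{c,t-1},\qquad\varepsilon_{c,t+1}\varepsilon_{e,t},\qquad\varepsilon_{e,t}\varepsilon_{c,t}1\{c\ne e\},\qquad\varepsilon_{e,t}^2-\mathrm{var}(\varepsilon_{e,t}\mid\mathcal F_{t-1}).$$
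Applying $I-L$ requires distance seven in place of six here, which changes only the constants in Lemmas 1 and 2. Split the third expression according to which cell is revealed later. Lemma 2 then applies to each term with $v,w\lesssim1$, $\bar g\lesssim\sqrt\ell$ and $n_*\lesssim mn$. ∎

### A.3 Control of the Selection Bias

Lemma 3(a) gives $\mathcal B_j(\Omega^*)\lesssim\delta_k$ for $2\le j\le k$. Since $\Omega^*$ is feasible, we also have $\mathcal B_j(\widehat\Omega_k)\lesssim\delta_k$ for these $j$.

**Lemma 4.** *On the event of Lemma 3 with $k=2$,*
$$\|\mathbb E_n\,U_{a,t}(\widehat\Omega_2)Y_{a,t}\|\lesssim\delta_2/\rho.\tag{A.4}$$
*On the event with $k=3$, for $x=(a,t+h)$ with $h\in\{0,1,2\}$, $z=(e,t+h')$ with $h'\in\{-1,0\}$, and every $u$,*
$$\|\mathbb E_n^\circ\,U_x(\widehat\Omega_3)Y_x\psi_z^{1,u}\|_{[4]}\lesssim\delta_3/\rho.\tag{A.5}$$

*Proof.* For $a=(i,j)$, the quantity $\max_b|L_{ba}|$ is the larger of $\max_{i'}|A_{i'i}|$ and $\max_{j'}|G_{jj'}|$. By Assumption 5, either the first is at least $\rho$ for every $i$, or the second is at least $\rho$ for every $j$. By symmetry assume the former, and choose $i^+$ with $|A_{i^+i}|\ge\rho$.

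Define $(OY)_{ij}=Y_{i^+j}$. Applying $O$ to (3.1) at time $s=t+h$ gives
$$A_{i^+i}Y_{a,s}=-\sum_{c\ne a}(OL)_{ac}Y_{c,s}+\big[O\{(I+L)Y_{s+1}-Y_{s+2}-\mathcal E_{s+1}+\mathcal E_{s+2}\}\big]_a.\tag{A.6}$$
All operators here are local of range two, and the site $x$ does not occur on the right.

Write $U_x=U_x(\widehat\Omega_3)$. Multiply (A.6) by $U_x\psi_z^{1,u}1\{x\ne z\}$ and average. Dividing by $A_{i^+i}$ costs a factor $1/\rho$. By Lemma 1, (A.5) follows if three kinds of arrays in $(x,z,x')$ have $\|\cdot\|_{[6]}\lesssim\delta_3$.

1. *A response at $x'=z$.* Here $U_x\psi_z^{1,u}Y_{x'}=U_x\psi_z^{2,u}$, so the norm is $O(\mathcal B_2(\widehat\Omega_3))$.

2. *A response at $x'\notin\{x,z\}$.* Expand $Y_{x'}$ by the first identity of (A.3). The sum over thresholds contributes $O(\mathcal B_3(\widehat\Omega_3))$, because $\sum_u\|H_u^*\|_S\le3K$. In the remainder $U_x\psi_z^{1,u}U^*_{x'}Y_{x'}$, expand $U_x$ by the second identity. This gives arrays of type (a) in Lemma 3, multiplied by matrices whose Schur norms have bounded sum.

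3. *An innovation at $x'$.* This site is strictly later than $x$ and $z$. Expanding $U_x$ in the same way gives arrays of type (b).

Lemma 1 is deterministic, so the dependence of $\widehat\Omega_3$ on the data causes no difficulty. This proves (A.5).

For (A.4), take $h=0$ and omit $z$. The first case disappears, and the others use only $\mathcal B_2(\widehat\Omega_2)$ and arrays with $j\le2$. ∎

### A.4 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** The claim is trivial if $mTp^3<1$. Otherwise work on the event of Lemma 3 with $k=3$, and put $\epsilon=\delta_3/\rho$.

We have $Z_x^z=Y_x+U_x(\widehat\Omega_3)Y_x1\{x\ne z\}$. By (A.5), (3.1), Lemma 1 and Lemma 3(b), the array in (3.2) differs from
$$\mathbb E_n\,\psi_z^{1,u}\big[(L-L_{\theta'})(Y_t-Y_{t+1})\big]_b$$
by $O(\epsilon)$ in $\|\cdot\|_{[3]}$, uniformly over $\theta'\in[-1,1]^m$. Hence $Q(\widehat\theta)\le Q(\theta)\lesssim\epsilon$, and the displayed array has norm $O(\epsilon)$ at $\theta'=\widehat\theta$.

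Put $\Delta=L_{\widehat\theta}-L$. Multiply by $H_u^*(e)$, sum over $u$, and use (A.3) and Lemma 3(c). This gives
$$\big\|\mathbb E_n\,Y_{e,t+h}[\Delta(Y_t-Y_{t+1})]_b\big\|_{[3]}\lesssim\epsilon,\qquad h=-1,0.$$
Apply $L$ in the argument $e$ of the array with $h=-1$, and subtract the result from the array with $h=0$. Since $Y_t-LY_{t-1}=\mathcal E_t+\Xi$, Lemma 1 and Lemma 3(e) yield
$$\|(J_{be}v_e)\|_{[2]}\lesssim\epsilon,\qquad J=\Delta(I-L).$$

The array $J$ is supported within distance two. It is a sum of four products, each of a function of the two row indices and a function of the two column indices. As an array it therefore has rank at most four, and its nuclear norm is at most $2\|J\|_F$. By trace duality,
$$K^{-1}\|J\|_F^2\le\sum_{b,e}J_{be}^2v_e\lesssim\|J\|_F\,\epsilon.$$
Thus $\|\Delta\|_F\le\|J\|_F\|(I-L)^{-1}\|\lesssim\epsilon$.

The row and column parts of $\Delta$ have disjoint supports, so
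$$\|\Delta\|_F^2\ge\big(N_2\|\widehat\lambda-\lambda\|^2+N_1\|\widehat\gamma-\gamma\|^2\big)/K.$$
Therefore $m^{-1}\|\widehat\theta-\theta\|^2\lesssim\epsilon^2/m^2=\ell^4/(\rho^2mTp^3)$. ∎

**Proof of Theorem 3.** We may assume that $mTp^2\ge1$ and work on the event of Lemma 3 with $k=2$. By (A.4) and Lemma 3(d), $\|\widetilde\mu-\mu\|\lesssim\delta_2/\rho$.

Let $h_0=\lceil K\ell\rceil$ and $\mu_0=\sum_{h<h_0}L^h\Xi$. The columns of $\mu_0$ lie in the span of the columns of $A^l\Xi$, $l<h_0$. Hence $\mathrm{rank}(\mu_0)\le rh_0$. Moreover
$$\|\mu-\mu_0\|_F\le K^2m(1-1/K)^{h_0}\le K^2/T\lesssim\delta_2.$$

The truncated decomposition of $\widetilde\mu$ is within $2\|\widetilde\mu-\mu_0\|$ of $\mu_0$ in operator norm, and the difference has rank at most $2rh_0$. Clipping does not increase the Frobenius distance to $\mu$. Thus $\|\widehat\mu-\mu\|_F^2\lesssim r\ell\delta_2^2/\rho^2$, which gives the first bound.

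The second bound follows from Theorem 2, because $\widehat\Xi-\Xi=(I-L_{\widehat\theta})(\widehat\mu-\mu)-\Delta\mu$ and $\|\Delta\mu\|_F^2\lesssim m\|\widehat\theta-\theta\|^2$. ∎

### A.5 Proof of Theorem 4(a)

Both parts use Assouad's lemma (Tsybakov, 2009, Theorem 2.12). If laws are indexed by a hypercube and neighboring laws are within total variation $1/2$, then every estimator has maximal expected Hamming error at least a quarter of the dimension.

*The family.* Take $\Lambda=K\rho I$, $\Gamma=0$ and standard normal innovations. Nonzero entries of $W_1$ are at least $1/K$, so Assumption 5 holds. Let $\Sigma$ be the covariance matrix of the sites with $1\le t\le T$. The moving average representation gives $\|\Sigma-I\|\le C\rho\le1/2$ for small $\rho_0$. Hence
$$\sum_{x'\ne x}\Sigma_{xx'}^2\lesssim\rho^2.\tag{A.7}$$
The variance $\Sigma_{xx}=s_i\in[1,3/2]$ depends only on the row.

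Split the columns into $r$ groups of nearly equal size. Let $\mu_{ij}=\pm\delta$, with one sign for each row and group, and put $\Xi=(I-A)\mu$. Then $\mathrm{rank}(\Xi)\le r$ and $\|\mu\|_S\le\delta\sqrt r$.

Let $[y]$ denote $y$ clipped to $[-M,M]$, where $M=C\sqrt\ell$. Set $\pi_a=p\widetilde\pi_a$, with
$$\widetilde\pi_a(y)=\tfrac14\exp\{-\mu_a([y]-\mu_a/2)/s_i\}.$$
Suppose $\delta\sqrt rM\le1/4$. Then $\widetilde\pi_a\le1/2$. Submultiplicativity of the Schur norm bounds $\Omega^*(y)$ by $4\exp(1/2)$ and its derivative by $4\exp(1/2)\delta\sqrt r\,1\{|y|\le M\}$. So Assumption 4 holds.

*A derivative formula.* Write $R_x=S_x\widetilde R_x$. Here the $S_x$ are independent Bernoulli$(p)$ variables, independent of everything else, and $\widetilde R_x$ has success probability $\widetilde\pi_x=\widetilde\pi_a(Y_x)$. Condition on $S=\{x:S_x=1\}$. Treat the mean $\mu_x$ of each site as a separate parameter in $[-\delta,\delta]$, entering both the normal law and $\widetilde\pi_x$.

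Let $F\in[0,1]$ be a function of the data. For $x\in S$, write $F=F_0+\widetilde R_x(F_1-F_0)$, where $F_0$ and $F_1$ are its values when $x$ is missing and observed. The expectation of $F_0$ is free of $\mu_x$. Differentiating the other term gives
$$\partial_{\mu_x}EF=E\{\widetilde\pi_x(F_1-F_0)\zeta_x\}=E(F\eta_x\zeta_x),$$
where
$$\eta_x=\frac{\widetilde R_x-\widetilde\pi_x}{1-\widetilde\pi_x},\qquad
\zeta_x=\big[(\Sigma_S^{-1}-D_S^{-1})(Y-\mu)_S\big]_x+\frac{Y_x-[Y_x]}{s_i},$$
and $D_S$ is the diagonal of the submatrix $\Sigma_S$. Given $Y$, the $\eta_x$ are independent and centered, with variance at most one.

We have $\Sigma_S^{-1}-D_S^{-1}=-D_S^{-1}(\Sigma_S-D_S)\Sigma_S^{-1}$. So the first term of $\zeta_x$ has variance at most $2\sum_{x'\in S\setminus\{x\}}\Sigma_{xx'}^2$. The second term has second moment $O(1/(mT))$ by the choice of $M$. Averaging over $S$ and using (A.7) gives
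$$E(S_x\zeta_x^2)\lesssim p^2\rho^2+1/(mT).$$

*Conclusion.* Flipping one sign moves the means of $O(mT/r)$ sites from $-\delta$ to $\delta$. Along this path, the derivative of $EF$ is at most $\{\sum_xE(S_x\zeta_x^2)\}^{1/2}$ in absolute value, where the sum is over those sites. Hence neighboring laws satisfy
$$\mathrm{TV}^2\lesssim\delta^2(mTp^2\rho^2+1)/r.$$
Take $\delta^2$ to be a small multiple of $\min\{r/(\rho^2mTp^2),1/(r\ell)\}$ and apply Assouad's lemma. The bound for $\Xi$ follows because $A$ is fixed and $\|(I-A)^{-1}\|\lesssim1$. ∎

### A.6 Proof of Theorem 4(b)

**Step 1: two sequences with the same pairs.** We construct $X_t=s_tM_t$ for $t\ge1$, with signs $s_t$ and magnitudes $M_t\in\{1,2\}$. The magnitude is independent of the past, with probabilities $w_1=1-\nu$ and $w_2=\nu$, where $\nu\in[1/3,2/3]$.

Fix $\nu_0<\nu_1$ in this interval and a small $\tau>0$. Let $f_h$ be the affine function that agrees with $\nu^h$ at $\nu_0$ and $\nu_1$. Its slope is at most $4/3$, so $|f_h|\le2$ on $[0,1]$. For $h\ge1$ put $\alpha_h(1)=\tau^hf_h(0)$ and $\alpha_h(2)=\tau^hf_h(1)/2$. These numbers are free of $\nu$, and
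$$\sum_kw_kk\,\alpha_h(k)=(\tau\nu)^h\qquad\text{for }\nu\in\{\nu_0,\nu_1\}.\tag{A.8}$$

Let $V_{t,k}=s_t1\{M_t=k\}$. We prescribe a symmetric second moment matrix $\Sigma$ for these variables:
$$\Sigma_{(t,k),(t,k')}=w_k1\{k=k'\},\qquad\Sigma_{(t,k),(u,k')}=w_kw_{k'}k'\alpha_{t-u}(k)\quad(u<t).$$
Let $\Sigma_{<t}$ be its submatrix for times before $t$, and put $c_t(k)=w_k^{-1}\Sigma_{<t}^{-1}\Sigma_{<t,(t,k)}$.

The diagonal of $\Sigma$ is at least $1/3$, and its off-diagonal absolute row sums are $O(|\tau|)$. By the Neumann series there is an absolute $\tau_0>0$ such that $c_t(k)$ is analytic on a neighborhood of the complex disc $|\tau|\le\tau_0$, and on that disc
$$\|c_t(k)\|_1\le1/2,\qquad\|\partial_\nu c_t(k)\|_1\le C,\tag{A.9}$$
uniformly in $t$, $\nu$, $\nu_0$ and $\nu_1$.

Let $s_1$ be a fair sign, and define the later signs by
$$E(s_t\mid\text{past},M_t=k)=c_t(k)^\top V_{<t}.$$
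By induction on $t$, the second moment matrix of $V$ is $\Sigma$. The law is invariant under reversal of all signs. Therefore, for $u<t$,
$$P_\nu(s_u,s_t\mid M_u,M_t)=\tfrac14\{1+s_us_t\alpha_{t-u}(M_t)M_u\},\tag{A.10}$$
which is free of $\nu$.

Now let $\nu\in\{\nu_0,\nu_1\}$. Both $E(X_t\mid\text{past})$ and $\tau\nu X_{t-1}$ are linear in $V_{<t}$. By (A.8), both have covariance $w_{k'}k'(\tau\nu)^{t-u}$ with $V_{u,k'}$ for every $u<t$. Since $\Sigma_{<t}$ is invertible,
$$E(X_t\mid\text{past})=\tau\nu X_{t-1},\qquad t\ge2.\tag{A.11}$$

**Step 2: information in a block.** Observe $X_t$ with probability $p/(6w_{M_t})\in[p/4,p/2]$, for $t=1,\dots,d$. For $J\subseteq\{1,\dots,d\}$, the probability that all of $J$ is observed, with given values, is
$$g_\nu(J)=(p/6)^{|J|}P_\nu(s_J\mid M_J).$$
By (A.10) and sign symmetry, this is free of $\nu$ when $|J|\le2$.

In general, $P_\nu(s_J\mid M_J)$ is the sum, over the signs and magnitudes outside $J$, of
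$$\prod_{t\notin J}w_{M_t}\prod_{t\le d}\tfrac12\{1+s_tc_t(M_t)^\top V_{<t}\}.$$
By (A.9), its derivative in $\nu$ is analytic in $\tau$ and is bounded by $C^d$ for $|\tau|\le\tau_0$.

Moreover $c_t(k)^\top V_{<t}=\alpha_1(k)X_{t-1}+O(\tau^2)$. Summing over the signs outside $J$ therefore gives the expansion
$$P_\nu(s_J\mid M_J)=2^{-|J|}\Big\{1+\sum_{t:\ t-1,t\in J}s_ts_{t-1}\alpha_1(M_t)M_{t-1}\Big\}+O(\tau^2).$$
The displayed terms are free of $\nu$, so the derivative in $\nu$ has a double zero at $\tau=0$. Schwarz's lemma now gives
$$|g_{\nu_1}(J)-g_{\nu_0}(J)|\le C^dp^{|J|}\tau^2(\nu_1-\nu_0)1\{|J|\ge3\}.$$

By inclusion–exclusion, the probability that *exactly* $J$ is observed, with given values, is a signed sum of at most $C^d$ terms $g_\nu(J')$ with $J'\supseteq J$. Its values under $\nu_0$ and $\nu_1$ differ by at most $C^dp^{\max(3,|J|)}\tau^2(\nu_1-\nu_0)$. Each value is at least $48^{-d}p^{|J|}$, because every full configuration has probability at least $12^{-d}$.

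Since $2\max(3,|J|)-|J|\ge3$, the two observed laws of the block satisfy
$$\mathrm{KL}\le\chi^2\le C_1^d\,p^3\tau^4(\nu_1-\nu_0)^2,\tag{A.12}$$
where $C_1\ge1$ is an absolute constant.

**Step 3: a stationary chain.** Put $q=1/(2C_1)$. Let each $t\in\mathbb Z$ start a new block with probability $1-q$, independently. Fill the blocks with independent copies of the sequence of Step 1. Let $\mathcal F_t$ contain the values and the block starts up to time $t$. By (A.11),
$$E(X_t\mid\mathcal F_{t-1})=q\tau\nu X_{t-1}.$$
The innovations are bounded. Their conditional variances are at least one for small $\tau$, since $EM_t^2\ge2$.

Reveal the block starts and all observations in the blocks that meet $\{1,\dots,T\}$. This can only increase the divergence. The block containing a given time has length $d$ with probability $d(1-q)^2q^{d-1}$. Summing (A.12) over blocks, the divergence for one chain is at most $CTp^3\tau^4(\nu_1-\nu_0)^2$.

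**Step 4: the matrix model.** Take $\Gamma=0$ and $\tau=3\rho/q$, which is admissible for small $\rho_0$. Assign $\nu\in\{\nu_0,\nu_1\}$ separately to each reciprocal pair of rows. In each column, the sites of a pair form two paths that alternate between its two rows. Place an independent copy of $1+X_t$ on every path.

Then (2.1) holds with $\lambda_i=q\tau\nu\ge\rho$ and $\Xi_{ij}=1-\lambda_i$, which has rank one. The weights $\Omega^*_{ij}$ depend only on the row and the response, and they lie in $[2,4]$. Interpolate them linearly between the four possible responses, and extend them by constants. Assumptions 1–5 then hold for all large $K$.

Changing $\nu$ for one pair affects $2N_2$ independent chains. Take $(\nu_1-\nu_0)^2$ to be a small multiple of $\min\{1,1/(\rho^4mTp^3)\}$. By Pinsker's inequality, neighboring laws are within total variation $1/2$. The corresponding entries of $\lambda$ and $\Xi$ differ by $3\rho(\nu_1-\nu_0)$. Assouad's lemma gives both lower bounds. ∎
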